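# When Can a Nonlinear Decoder Remove a Treatment–Context Interaction?

Claude

*Autonomous unpublished manuscript*

## Abstract

The factorized causal representation (FCR) of Mao et al. (2024) reserves a latent block for interactions between treatments and cellular contexts, because additive latent models are held to miss them. Additive models have nonlinear decoders, however, and a change of scale can erase an interaction. We ask which FCR models can be reproduced, to arbitrary accuracy, by an additive model with an invertible decoder. We characterize them by an infinite family of inequalities on likelihood ratios, which includes a Bell inequality. For two contexts and two treatments, with Gaussian main effects and a bounded interaction, the family collapses once the main effects are strong. An interaction is then removable exactly when the Rényi divergences produced by each factor do not depend on the level of the other. We determine the required strength up to a constant factor. For every larger table, removability is undecidable at every strength of the main effects. The proof also shows that it is undecidable whether a given rational law on a $2\times2$ window extends to a stationary field on $\mathbb Z^2$.

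## 1 Introduction

A single-cell perturbation screen produces a table of distributions, one for each context $x$ and treatment $t$. A central use of such a table is to find treatments whose effect depends on the context.

Two families of models are fitted to these data. Additive models shift a basal state by a context vector and a treatment vector, and then apply a decoder (Hetzel et al., 2022; Lotfollahi et al., 2023). Mao et al. (2024) argue that additivity leaves no room for interactions. Their FCR model has a context block $\mathbf z_x$, a treatment block $\mathbf z_t$ and an interaction block $\mathbf z_{tx}$. They identify $\mathbf z_{tx}$ from double differences of log densities.

Identifiability compares FCR models with each other. It leaves open whether an additive model explains the same data. We call an interaction *removable* when this happens, and ask which interactions are removable.

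Double differences do not answer this question. An interaction can satisfy the identifiability conditions of Mao et al. and be exactly additive (Proposition 4.1). It can also have no double difference at all and be irremovable (Theorem 4.4(b)). We first give a general criterion (Theorem 4.2). Our two main results then show that strong main effects reduce it to a simple test for $2\times2$ tables (Theorem 4.4), while one more treatment makes it undecidable (Theorem 4.5).

## 2 Related Work

**Latent Models of Perturbations.** Von Kügelgen et al. (2025) prove identifiability and extrapolation guarantees for additive models with a Gaussian basal state. They assume that the model is correct. We ask when it can be correct, with an arbitrary basal law. Xu et al. (2024) show that perturbations acting on separate latent variables have vanishing double differences, and base a test on this. Theorem 4.4(b) gives data that pass this test but admit neither an additive model nor two independent blocks.

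**Removable Interactions and Statistical Experiments.** Removing non-additivity from a table of numbers by rescaling is classical (Tukey, 1949; Luce and Tukey, 1964). For tables of distributions we use the standard measure of Blackwell (1951); see Torgersen (1991). The passage from group actions to homogeneous functionals is familiar from extreme value theory (de Haan and Pickands, 1986). Dzhafarov and Kujala (2012) use Bell inequalities in factorial designs with separately observed outputs. Ours are applied to likelihood ratios.

**Stationary Extension.** It is undecidable whether some stationary field on $\mathbb Z^2$ has a window law with a prescribed *support* (Pivato, 2001; Goldstein et al., 2017). Exact linear optimization over window laws is also undecidable (Wang and Navascués, 2018), and the set of such laws can be very irregular (Chazottes et al., 2012). We need undecidability for a prescribed *law*. Goldstein et al. (2017, Section 7) suggest that this holds, and we know of no earlier proof. Ours borrows the idea of hiding a computation from local observers by secret sharing (Kilian, 1988; Ishai et al., 2003).

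## 3 Preliminaries

Let $x\in\{0,\dots,a-1\}$ and $t\in\{0,\dots,b-1\}$, with $a,b\ge2$. Let $E$ be the set of pairs $e=(x,t)$. A *table* $P=(P_e)_{e\in E}$ is a family of probability measures on a standard Borel space. We write $u_1,u_2,\dots$ for the standard basis vectors and set $u_0=0$.

### 3.1 Generative Models

In an *FCR model*, $\mathbf y=g(\mathbf z_x,\mathbf z_{tx},\mathbf z_t)$, where $g$ is a smooth embedding of $\mathbb R^n$, $n\ge2$, in a Euclidean space. Given $(x,t)$, the three blocks are independent and have densities. The law of $\mathbf z_x$ depends only on $x$, and that of $\mathbf z_t$ only on $t$. We write $P$ for the table of $\mathbf y$, and $Q$ for the table of $\mathbf z_{tx}$, with densities $q_e$. The model has *Gaussian main effects of strength* $\Delta\geq 0$ if
$$\mathbf z_x\sim N(\Delta u_x,I_{a-1}),\qquad \mathbf z_t\sim N(\Delta u_t,I_{b-1}).$$
A table $Q$ on a finite set defines a scalar block $\mathbf z_{tx}$, by spreading each point uniformly over its own open unit interval.

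In an *additive model*,
$$\mathbf y=f(\mathbf s+\boldsymbol\alpha_x+\boldsymbol\beta_t),\qquad \mathbf s\sim\mu,$$
where $\mu$ is any law on any $\mathbb R^d$ and $f$ is Borel and injective. Without injectivity every table would be additive, since $f$ could read $(x,t)$ from widely separated shifts. The model is *regular* if $d=n$, $\mu$ has a smooth positive density, and $f=g\circ h$ for a diffeomorphism $h$ of $\mathbb R^n$.

### 3.2 Removability

**Definition 3.1 (Removability).** An FCR table is *removable* if it is a limit, in total variation, of tables of regular additive models.

**Definition 3.2 (Balance).** A table with densities $p_e$ is *balanced* if $\int\prod_t p_{xt}^{\lambda_t}$ does not depend on $x$ for any positive probability vector $\lambda$, and the same holds with $x$ and $t$ exchanged.

For a $2\times2$ table, balance says that the Rényi divergences of orders in $(0,1)$ agree along opposite sides. If the four laws are mutually absolutely continuous, this is equivalent to equality of the laws of the log likelihood ratios along opposite sides, by uniqueness of moment generating functions. The integrals multiply over independent blocks. So with Gaussian main effects, $P$ is balanced if and only if $Q$ is.

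A *test function* is a continuous $F:[0,\infty)^E\to\mathbb R$ that is positively homogeneous of degree one. Put $P[F]=\int F((p_e)_e)$, which does not depend on the dominating measure.

Let $r=a+b-2$ and $v_{xt}=(u_x,u_t)\in\mathbb Z^r$. A *field* is a summable function $w:\mathbb Z^r\to[0,\infty)$. Its *window* at $v$ is $(w(v+v_e))_{e\in E}$, and we put
$$w[F]=\sum_{v\in\mathbb Z^r}F\big((w(v+v_e))_e\big).$$

**Definition 3.3 (Lattice positivity).** A test function $F$ is *lattice-positive* if $w[F]\ge0$ for every finitely supported field $w$.

## 4 Removability Results

We begin with an example and the general criterion (Section 4.1). We then treat $2\times2$ tables (Section 4.2) and larger tables (Section 4.3). All proofs are in Appendix A.

### 4.1 A general criterion

Mao et al. feed a Hadamard product of embeddings into the prior of $\mathbf z_{tx}$. A simple interaction of this form is additive in disguise.

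**Proposition 4.1.** *Take Gaussian main effects of any strength $\Delta>0$. Let $\mathbf z_{tx}=\mathbf k_x\odot\mathbf l_t\odot\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim N(\mathbf 1,I)$ and the vectors $\mathbf k_x,\mathbf l_t$ are positive. Then $P$ is exactly the table of a regular additive model. For every dimension of $\mathbf z_{tx}$, some such model satisfies all hypotheses of Theorem 4.4 of Mao et al. (2024).*

**Theorem 4.2.** *For an FCR table $P$, the following are equivalent.*

1. *$P$ is removable.*
2. *$P$ is a total variation limit of tables of arbitrary additive models.*
3. *$P[F]\ge0$ for every lattice-positive $F$.*

Thus extra latent dimensions and discontinuous decoders add no approximating power. For $e=(x,t)$ in a $2\times2$ table, write $e'=(1-x,t)$ and $e''=(x,1-t)$.

**Corollary 4.3.**

*(a) Every removable table is balanced.*

*(b) For every removable $2\times2$ table and every continuous $\psi:[0,\infty)\to[-1,1]$,*
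$$\sum_{e=(x,t)}(-1)^{xt}\,\mathbb E_{P_e}\Big[\psi\Big(\frac{p_{e'}}{p_e}\Big)\psi\Big(\frac{p_{e''}}{p_e}\Big)\Big]\le2.\tag{1}$$

*(c) A $2\times2$ table whose latent laws are Gaussian with a common covariance is removable if and only if it is balanced.*

Inequality (1) is a form of the Bell inequality of Clauser et al. (1969). In (c), balance only requires opposite sides of the quadrilateral of means to have equal Mahalanobis length. The quadrilateral need not be a parallelogram. So additive models can fit three experiments arbitrarily well and disagree about the fourth.

### 4.2 Two contexts and two treatments

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $a=b=2$ and $K\ge1$. Consider Gaussian main effects of strength $\Delta$, and interactions with $q_e\le \exp(K)\,q_{\tilde e}$ for all $e,\tilde e\in E$.*

*(a) If $\Delta\ge CK$, then $P$ is removable if and only if $Q$ is balanced.*

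*(b) If $K\ge16$, there is a balanced such $Q$, with $q_{00}q_{11}=q_{01}q_{10}$, for which $P$ is not removable for any $\Delta\le K/16$.*

In (a), the approximation error tends to zero at a fixed finite $\Delta$. When the main effects dominate, the only interaction that an additive model cannot absorb is a change in how distinguishable the levels of a factor are.

The table in (b) violates (1). It therefore has no FCR representation without an interaction block either. In such a representation, the left side of (1) would equal $\sum(-1)^{xt}A_xB_t\le2$ for some $A_x,B_t\in[-1,1]$.

### 4.3 Larger tables

**Theorem 4.5.** *Fix $a,b\ge2$ with $\max(a,b)\ge3$, and fix any $\Delta\ge0$. No algorithm decides, given a balanced table $Q$ of positive rational probabilities on a finite set, whether the FCR model with interaction $Q$ and Gaussian main effects of strength $\Delta$ is removable. The same holds for $a=b=2$ and $\Delta=0$.*

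In particular, no effectively checkable condition can replace balance once there is a third treatment.

The proof starts from the theorem of Berger (1966): it is undecidable whether a finite set of Wang tiles tiles the plane. A tile set specifies allowed patterns, whereas a table specifies probabilities, and we do not know the pattern frequencies of a hypothetical tiling. The next result randomizes the tiling so that its local statistics can be computed in advance.

**Theorem 4.6.** *From a Wang tile set one can compute a finite set of colours and a rational law $\nu$ on colourings of $\{0,1\}^2$ with these properties.*

1. *The two rows have the same law under $\nu$, and so do the two columns.*
2. *If the tiles tile the plane, $\nu$ is the window law of a stationary random colouring of $\mathbb Z^2$.*
3. *If they do not, then for some $m$ no colouring of an $m\times m$ square is admissible. Here admissible means that each horizontal or vertical pair of neighbours has positive probability under the corresponding marginal of $\nu$.*
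4. *Each colour has a phase in $\mathbb Z_N^2$, with $N\ge3$. Under $\nu$ the phase at $0$ is uniform, and the phase at $v$ is the phase at $0$ plus $v$.*

*In particular, stationary extendibility of a given rational window law is undecidable, with the colour set part of the input.*

## 5 Discussion

Identifying an interaction block and ruling out additive models are separate tasks. Imbalance rules them out, as does a violation of (1), and neither check requires recovering latent variables. For $2\times2$ tables with dominant Gaussian main effects, imbalance is the only obstruction. For larger tables there is no complete algorithmic test.

The results concern population distributions and noiseless injective decoders. The interaction densities in Theorems 4.4(b) and 4.5 are smooth and positive on a disconnected domain. We have not proved undecidability for Gaussian interaction priors. We also do not know whether Theorem 4.4(a) extends to Gaussian interactions with changing variances, whose likelihood ratios are unbounded.

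## Appendix A: Proof of Theorems

The *standard measure* $S_P$ is the image of $\bar P=\sum_eP_e$ under the map $(p_e)_e/\sum_ep_e$ into the simplex. It has mass $|E|$, and $P[F]=\int F\,dS_P$.

The value $P[F]$ is unchanged by injective Borel maps, so we may work in latent space. It is also continuous in total variation. This is immediate for Lipschitz $F$, and follows in general by uniform approximation on the simplex. Likewise $w[F]=\int F\,dS_w$ for a finite measure $S_w$, and $w[F]$ is continuous in $\ell^1$. Hence a lattice-positive $F$ satisfies $w[F]\ge0$ for every field.

### A.1 Proof of Proposition 4.1

The points $\Delta u_x$ are affinely independent, as are the points $\Delta u_t$. Choose affine maps with $L(\Delta u_x)=\log\mathbf k_x$ and $L'(\Delta u_t)=\log\mathbf l_t$, and let $L_0,L_0'$ be their linear parts. With standard Gaussian vectors $\boldsymbol\epsilon_1,\boldsymbol\epsilon_3$, independent of each other and of $\boldsymbol\epsilon$, put
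$$h(\mathbf s)=(\mathbf s_1,\ \exp(L\mathbf s_1+L'\mathbf s_3)\odot\mathbf s_2,\ \mathbf s_3),\qquad \mathbf s=(\boldsymbol\epsilon_1,\ \exp(-L_0\boldsymbol\epsilon_1-L_0'\boldsymbol\epsilon_3)\odot\boldsymbol\epsilon,\ \boldsymbol\epsilon_3).$$
Then $h(\mathbf s+(\Delta u_x,0,\Delta u_t))=(\boldsymbol\epsilon_1+\Delta u_x,\ \mathbf k_x\odot\mathbf l_t\odot\boldsymbol\epsilon,\ \boldsymbol\epsilon_3+\Delta u_t)$. This is a regular additive model.

Let $n_{tx}$ be the dimension of $\mathbf z_{tx}$. Besides smoothness, positivity and independent coordinates, Mao et al. require $2n_{tx}$ linearly independent double differences of the vector of first and second derivatives of the coordinate log densities.

Take $a=2$, $b=2n_{tx}+1$, $k_{x,i}=2^{-x}$ and $l_{t,i}=\lambda_i^{-t}$, with distinct primes $\lambda_i$. With $c=2^x\lambda_i^t$, the two derivatives are $c-c^2z_i$ and $-c^2$. Up to an invertible linear map that does not depend on $t$, the double difference at $(1,t)$ is $(\lambda_i^t-1,\lambda_i^{2t}-1)_i$. These vectors are independent for $t=1,\dots,2n_{tx}$, by the Vandermonde determinant with nodes $1,\lambda_i,\lambda_i^2$. ∎

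### A.2 Proof of Theorem 4.2 and Corollary 4.3

Statement 1 implies statement 2. Step 1 shows that 2 implies 3, and Steps 2 and 3 show that 3 implies 1.

**Step 1 (Commuting maps satisfy the inequalities).** Let $(G^v)_{v\in\mathbb Z^r}$ be a Borel action on a standard Borel space $\Omega$, and suppose that $P_e(A)=\mu(G^{v_e}A)$. We claim that $P$ satisfies statement 3.

Let $U$ be uniform on a large cube in $\mathbb Z^r$. Under the diagonal action on $\Omega\times\mathbb Z^r$, the law $\mu\otimes U$ generates the table $\tilde P_e=P_e\otimes U(\cdot+v_e)$. As the cube grows, its distance from $(P_e\otimes U)_e$ tends to zero, so $\tilde P[F]\to P[F]$.

The bijection $(\omega,v)\mapsto(G^{-v}\omega,v)$ turns the diagonal action into translation of the second coordinate alone. Write the image of $\mu\otimes U$ as $\rho(d\omega)w_\omega(v)$. Then $\tilde P[F]=\int w_\omega[F]\,\rho(d\omega)\ge0$ for lattice-positive $F$, which proves the claim.

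An additive table is an injective image of a table generated by translations. By continuity, 2 implies 3.

**Step 2 (Separation).** The measures $S_w$ of finitely supported fields form a convex cone, since placing two fields far apart adds their measures. By statement 3 and the Hahn–Banach theorem, $S_P$ lies in its weak closure. The weak topology on finite positive measures on the simplex is metrizable. So there are finitely supported $w_k$ with
$$w_k[F]\to P[F]\quad\text{for every test function }F.\tag{2}$$
Taking $F(p)=p_{00}$ shows that we may normalize $\sum w_k=1$.

Choose a homomorphism $L_k:\mathbb Z^r\to\mathbb Z$ that is injective on the finite set $\bigcup_e(\operatorname{supp}w_k-v_e)$. Let $\mu_k$ spread mass $w_k(v)$ uniformly over $L_k(v)u_1+[0,1)^n$. Its translates by $-L_k(v_e)u_1$ form an additive table $R^k$ on $\mathbb R^n$ with $S_{R^k}=S_{w_k}$.

**Step 3 (Construction of the decoder).** Fix $\varepsilon>0$. Partition the simplex into finitely many sets of $\ell^1$-diameter at most $\varepsilon$ with $S_P$-null boundaries. Pick a point $c^j$ in the $j$th set. The partition splits $\bar P$ into mutually singular pieces $\bar P_j$ with
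$$\sum_e\Big\|P_e-\sum_jc^j_e\bar P_j\Big\|_1\le\varepsilon|E|.$$
The same holds for $R=R^k$. For large $k$, the masses of the $\bar R_j$ and $\bar P_j$ differ by at most $\varepsilon$ in total. It suffices to carry each $\bar R_j$ close to $\bar P_j$ by a single diffeomorphism.

By Lebesgue differentiation, the $\bar P_j$ can be approximated in $L^1$ by step functions on finitely many cubes of a fine grid, with each cube used for only one $j$. Do the same for the $\bar R_j$. Cut all these cubes into slabs of one common small mass and discard the remainders. Shrink the slabs slightly, keeping their masses, so that each table's slabs are disjoint closed boxes. For each $j$, pair the boxes of $\bar R_j$ with those of $\bar P_j$ and discard any left over. The total error can be made at most $2\varepsilon$.

Since $n\ge2$, orientation-preserving affine maps between paired boxes extend to a diffeomorphism $h$ of $\mathbb R^n$. To see this, contract the boxes, move them to their partners' centres without collisions, expand them, and apply isotopy extension (Hirsch, 1976, Chapter 8). Finally, convolve $\mu_k$ with a narrow Gaussian. The resulting regular additive table is within $O(\varepsilon)$ of $P$. ∎

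**Proof of Corollary 4.3.** (a) The function $F=\prod_tp_{xt}^{\lambda_t}-\prod_tp_{0t}^{\lambda_t}$ has $w[F]=0$ for every field, so $P[F]=0$. The same argument applies with $x$ and $t$ exchanged.

(b) Put
$$F=2p_{00}-\sum_e(-1)^{xt}p_e\,\psi(p_{e'}/p_e)\,\psi(p_{e''}/p_e),$$
where a term is zero if $p_e=0$. Group the terms of $w[F]$ by site. A site $v$ with $w(v)>0$ contributes $w(v)\big(2-\sum(-1)^{xt}A_xB_t\big)$, where
$$A_x=\psi\big(w(v+(-1)^xu_1)/w(v)\big),\qquad B_t=\psi\big(w(v+(-1)^tu_2)/w(v)\big).$$
The sum is at most $|B_0+B_1|+|B_0-B_1|\le2$, so $F$ is lattice-positive.

(c) After whitening and centring, the means are $(x-\frac12)\mathbf p+(t-\frac12)\mathbf p'+(-1)^{x+t}\mathbf d$. Balance says that $\mathbf d$ is orthogonal to $\mathbf p$ and $\mathbf p'$. Let $R$ be the reflection that negates $\mathbf d$, or the identity if $\mathbf d=0$. The isometries $\mathbf z\mapsto R\mathbf z+\mathbf p$ and $\mathbf z\mapsto R\mathbf z+\mathbf p'$ commute and generate the table from $P_{00}$. Step 1 and Theorem 4.2 apply. The converse is (a). ∎

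### A.3 Proof of Theorem 4.4

Necessity in (a) is Corollary 4.3. For sufficiency, we construct a random field on $\mathbb Z^2$ with $\mathbb E\,w[F]=P[F]$ for all $F$. Theorem 4.2 then applies. There are five steps.

1. We split $P$ into four parts, one for each quadrant of $\mathbb Z^2$.
2. We grow each quadrant from a seed window so that it reproduces its part exactly.
3. We use balance to show that adjacent seeds have matching marginals.
4. We couple the four seeds.
5. We construct the example in (b).

We take $C\ge12$, so that $\Delta^2\ge144K$. All limits as $C\to\infty$ are uniform in $K\ge1$, $\Delta\ge CK$ and $Q$.

**Step 1 (Splitting the table).** Let $\gamma(s)$ be the $N(-\Delta^2/2,\Delta^2)$ density divided by $1+\exp(s)$. Put $\delta=\int\exp(s)\gamma(s)\,ds$, so that $\int\gamma=1-\delta$. The inequalities $1+\exp(s)\ge\exp(s/2)$ and $d-\Delta^2/2\le d^2/(2\Delta^2)$ give
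$$\delta\le\exp(-\Delta^2/8),\qquad\gamma(-\Delta^2/2+d)\ge\frac{\exp(-d^2/\Delta^2)}{6\Delta}.\tag{3}$$

Fix a corner $e$ and let $e^*$ be the opposite corner. On the common support of the $q_e$, define functions of $\zeta=\mathbf z_{tx}$ by
$$A=\log\frac{q_{e'}}{q_e},\qquad B=\log\frac{q_{e''}}{q_e},\qquad\kappa=\log\frac{q_eq_{e^*}}{q_{e'}q_{e''}}.$$
Then $|A|,|B|\le K$ and $|\kappa|\le2K$. By balance,
$$\operatorname{Law}_{Q_{e''}}(A+\kappa)=\operatorname{Law}_{Q_e}(A),\qquad \operatorname{Law}_{Q_{e'}}(B+\kappa)=\operatorname{Law}_{Q_e}(B).\tag{4}$$

A *state* $(\xi,\eta,\zeta)$ represents the window whose entries at $e,e',e'',e^*$ have logarithms $0,\ \xi,\ \eta,\ \xi+\eta+\kappa(\zeta)$. Write $F_e$ for the value of $F$ on this window. Define
$$M_e=\gamma(\xi-A(\zeta))\,\gamma(\eta-B(\zeta))\,d\xi\,d\eta\,Q_e(d\zeta).$$

Under $P_e$, the log likelihood ratios $X$ and $Y$ of the two main-effect blocks are independent $N(-\Delta^2/2,\Delta^2)$ variables, independent of $\zeta$. The posterior probability of $e$ given these two blocks, under a uniform prior, is $(1+\exp X)^{-1}(1+\exp Y)^{-1}$. The four posteriors sum to one, so
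$$P[F]=\sum_e\int F_e\,dM_e.\tag{5}$$

**Step 2 (Growing a quadrant).** Given a seed state $(\xi_0,\eta_0,\zeta_{00})$, make the following draws with independent randomness.

- For $i\ge1$, draw $\xi_i$ and $\eta_i$ uniformly from $-\Delta^2/2-4Ki+[-1,0]$.
- For $i,j\ge1$, draw $\zeta_{ij}\sim Q_e$.
- For $j\ge1$, draw $\zeta_{0j}$ from $Q_e$ conditioned on $A=(A+\kappa)(\zeta_{0,j-1})$.
- For $i\ge1$, draw $\zeta_{i0}$ from $Q_e$ conditioned on $B=(B+\kappa)(\zeta_{i-1,0})$.

If $\zeta_{0,j-1}$ has law at most $cQ_e\le c\exp(K)Q_{e''}$, then by (4) the next draw is almost surely well defined and has law at most $c\exp(K)Q_e$. The same holds along the other axis.

For $i,j\ge0$ put
$$\log W_{ij}=\sum_{k<i}\xi_k+\sum_{l<j}\eta_l+\sum_{k<i,\,l<j}\kappa(\zeta_{kl}).$$
The unit square whose corner nearest the origin is $(i,j)$ carries $W_{ij}$ times the window with state
$$(\xi_{ij},\eta_{ij},\zeta_{ij}),\qquad \xi_{ij}=\xi_i+\sum_{l<j}\kappa(\zeta_{il}),\quad\eta_{ij}=\eta_j+\sum_{k<i}\kappa(\zeta_{kj}).$$
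For a seed measure $m$, define a positive linear operator by
$$Tm=\sum_{(i,j)\ne(0,0)}\mathbb E_m\big[W_{ij}\,\mathbf 1\{(\xi_{ij},\eta_{ij},\zeta_{ij})\in\cdot\,\}\big].$$

We now bound $TM_e$. In the variables $X=\xi_0-A(\zeta_{00})$, $Y=\eta_0-B(\zeta_{00})$ and $\zeta_{00}$, the measure $M_e$ is $\gamma\otimes\gamma\otimes Q_e$. Put $\ell=i+j$ and
$$\omega_\ell=\exp(-\ell\Delta^2/8+4K\ell-K\ell^2/2).$$
Densities below are with respect to $d\xi\,d\eta\,Q_e(d\zeta)$.

*Interior squares, $i,j\ge1$.* Here
$$\log W_{ij}\le X+Y+2K-\tfrac{(\ell-2)\Delta^2}2-2K(i^2+j^2-\ell)+2Kij,$$
so $\mathbb E_{M_e}W_{ij}\le\omega_\ell$ by (3). The triple $(\xi_i,\eta_j,\zeta_{ij})$ is independent of $W_{ij}$ and of the two sums of $\kappa$. So this term has density at most $\omega_\ell$. On its support, $\xi-A$ and $\eta-B$ are within $6K\ell$ of $-\Delta^2/2$.

*Squares on an axis, say $i=0$.* The construction gives $\xi_{0j}=X+A(\zeta_{0j})$, and $\zeta_{0j}$ has law at most $\exp(K\ell)Q_e$. Also
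$$\log W_{0j}\le Y+K-\tfrac{(\ell-1)\Delta^2}2-2K\ell(\ell-1).$$
So this term has density at most $\omega_\ell\,\gamma(\xi-A)$. On its support, $\eta-B$ is within $6K\ell$ of $-\Delta^2/2$.

By (3), each term is at most $M_e$ times
$$36\Delta^2\exp(72K^2\ell^2/\Delta^2)\,\omega_\ell\le36\Delta^2\exp(-\ell\Delta^2/16).$$
Therefore $TM_e\le\varepsilon M_e$, where
$$\varepsilon=36\Delta^2\sum_{\ell\ge1}(\ell+1)\exp(-\ell\Delta^2/16)\longrightarrow0\quad\text{as }C\to\infty.$$
For $\varepsilon<1/2$, the series $m_e=\sum_{k\ge0}(-T)^kM_e$ defines a positive measure with
$$m_e+Tm_e=M_e,\qquad|m_e-M_e|\le2\varepsilon M_e.\tag{6}$$

**Step 3 (Matching marginals).** Let $\lambda_e$ be the $\xi$-marginal of $m_e$, and put $\rho_e=\gamma*\operatorname{Law}_{Q_e}(A)$. By (6),
$$\sum_{i,j\ge0}\mathbb E_{m_e}[W_{ij}\mathbf 1\{\xi_{ij}\in\cdot\,\}]=(1-\delta)\rho_e.$$
We have $W_{i,j+1}=W_{ij}\exp(\eta_{ij})$ and $\xi_{i,j+1}=\xi_{ij}+\kappa(\zeta_{ij})$. So the part of this sum with $j\ge1$ is the image of $\exp(\eta)M_e$ under $\xi+\kappa$. By (4), that image is $\delta\rho_e$. Subtracting leaves the terms with $j=0$:
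$$\lambda_e+\Big(\int\exp(s)\,\lambda_e(ds)\Big)V=(1-2\delta)\rho_e,\qquad V=\sum_{i\ge1}\mathbb E\big[\exp(\xi_1+\dots+\xi_{i-1})\mathbf 1\{\xi_i\in\cdot\,\}\big].$$

The measure $V$ does not depend on $e$, and $\exp(s)$ is integrable against $V$ and $\rho_e$. Integrating $\exp(s)$ determines the scalar in parentheses, so $\rho_e$ determines $\lambda_e$. By (4), $\rho_e=\rho_{e''}$. Thus the $\xi$-marginal of $m_{xt}$ depends only on $x$. Symmetrically, its $\eta$-marginal depends only on $t$. In particular, all four seeds have the same mass $\bar m$.

**Step 4 (Coupling the seeds).** Let $b_{xt}(\xi,\eta)$ be the density of $(\xi,\eta)$ under $m_{xt}/\bar m$, with marginal densities $b_x(\xi)$ and $b'_t(\eta)$. Let $\phi$ be the $N(-\Delta^2/2,\Delta^2)$ density conditioned on $J=\{|s+\Delta^2/2|\le3\Delta\}$.

For large $C$, we have $\gamma(s-c)/\phi(s)\in[0.99,1.01]$ whenever $s\in J$ and $|c|\le K$. With (6), this gives, almost everywhere,
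$$b_{xt}(\xi,\eta)\ge0.9\max\{b_x(\xi)\phi(\eta),\ \phi(\xi)b'_t(\eta)\},\qquad b_x,b'_t\le2\phi\ \text{ on }J.\tag{7}$$

Define a function of $(\xi^0,\xi^1,\eta^0,\eta^1)$ by
$$\Pi=\sum_{x,t}\langle b_{xt}(\xi^x,\eta^t)\rangle-\sum_x\langle b_x(\xi^x)\rangle-\sum_t\langle b'_t(\eta^t)\rangle+\langle1\rangle,$$
where $\langle\cdot\rangle$ multiplies its argument by $\phi$ in each variable that does not appear. Its $(\xi^x,\eta^t)$-marginal is
$$(b_{xt}+b_x\phi+\phi b'_t+\phi\phi)-(b_x\phi+\phi b'_t+2\phi\phi)+\phi\phi=b_{xt}.$$
It is nonnegative, by (7):

- If two or more variables lie outside $J$, every negative term vanishes.
- If exactly one does, at most one negative term survives, and two positive terms are each at least $0.9$ times as large.
- On $J^4$, the pair terms sum to at least $0.9$ times the sum of the four single terms. Each single term is at most $2\langle1\rangle$, so $\Pi\ge0.2\langle1\rangle$.

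Draw the four variables from $\Pi$. For each $(x,t)$, complete $(\xi^x,\eta^t)$ to a seed with law $m_{xt}/\bar m$. Grow its quadrant, using the same $\xi_i,\eta_i$ for $i\ge1$ in all four quadrants. Set $w((-1)^xi,(-1)^tj)=\bar m W_{ij}$.

The definitions agree on the axes. Every window lies in exactly one quadrant, and its corner nearest the origin is in position $(x,t)$. By (5) and (6), $\mathbb E\,w[F]=P[F]$. The choice $F=p_{00}$ shows that $w$ is almost surely summable. This proves (a).

**Step 5 (Sharpness).** Let $L=K/4\ge4$. For $i,c\in\{0,1\}$ put
$$h_i(c)=\frac{\exp(-L(1+i)c)}{1-\exp(-L(1+i))},\qquad\text{so that}\quad h_i(0)-h_i(1)=1.$$
On the eight points $(\sigma,\tau,i,j)\in\{0,1\}^4$ with $i\oplus j=\sigma\tau$, define
$$Q_{xt}(\sigma,\tau,i,j)\propto h_i(x\oplus\sigma)\,h_j(t\oplus\tau).$$
The identity $h_i(0)-h_i(1)=1$ shows that the unnormalized $(\sigma,i)$-marginal does not depend on $t$, and that the $(\tau,j)$-marginal does not depend on $x$. So the four normalizing constants agree. The likelihood ratio between contexts is a function of $(\sigma,i)$ that does not depend on $t$, and symmetrically for treatments. Hence $Q$ is balanced and $q_{00}q_{11}=q_{01}q_{10}$. All log ratios are at most $4L=K$.

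Under $Q_{xt}$, the two points with $(\sigma,\tau)=(x,t)$ have unnormalized mass at least $1$ each. The other six have mass at most $0.02$ each. So $(\sigma,\tau)=(x,t)$ has probability at least $0.94$. Given such a point, the two log ratios in (1) are independent Gaussians with variance $\Delta^2$ and means $-L(1+i)-\Delta^2/2$ and $-L(1+j)-\Delta^2/2$.

Take $\psi(s)=\operatorname{sign}(\log s+3L/2+\Delta^2/2)$. If $\Delta\le L/4$, the two factors have conditional means $(-1)^ic$ and $(-1)^jc$, with $c\ge\mathbb P(|N(0,1)|\le2)>0.954$. Since $i\oplus j=xt$, the left side of (1) is at least $4(0.94\cdot0.91-0.06)>3$. A continuous approximation of $\psi$ therefore violates (1). ∎

### A.4 Proof of Theorem 4.6

We encode tilings by constraints on few variables, compute the law of any small set of variables, and lay the variables out in the plane.

**Step 1 (Encoding).** For each tile $l$ and each $v\in\mathbb Z^2$, introduce $I_l(v)\in\mathbb F_2$. At $v$, impose $\sum_lI_l(v)=1$. For $d=1,2$, also impose $I_l(v)I_{l'}(v+u_d)=0$ whenever $l'$ may not follow $l$ in direction $d$. This system is solvable exactly when a tiling exists: from a solution, choose at each site any tile with $I_l(v)=1$.

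Let $s$ exceed both the number of tiles and $2\cdot56^2+56$. Replace each $I_l(v)$ by a sum of $s$ *shares*. Each equation now says that a sum of $s^2$ terms vanishes, after padding with zeros. Each term is a constant, a share, or a product of two shares.

Give each equation its own $s\times s$ grid graph, with one term at each node and a new $\mathbb F_2$ variable on each edge. The *constraint* at a node says that its incident edge variables sum to its term. On a connected graph, such constraints are solvable exactly when the terms sum to zero. They are always solvable if one node is exempt.

The new system is thus solvable exactly when a tiling exists. Each constraint at $v$ involves at most six variables, attached to $v$, $v+u_1$ or $v+u_2$.

**Step 2 (Local laws do not depend on the tiling).** Let $V$ be a set of at most $56$ variables, and delete the edges in $V$ from their grids. In each grid, the intact rows and columns lie in one component, which we call the main component. A node outside it lies in a damaged row and a damaged column. So at most $56^2$ nodes, over all grids, lie outside main components.

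Define the *simulated law* of $V$ as follows. Draw all shares independently and uniformly. In each grid, exempt one node of the main component, and draw the edge variables uniformly subject to the remaining constraints.

Given the shares, the edges in $V$ are then uniform subject to one equation for each non-main component, namely the sum of its node constraints. Indeed, by Step 1 these are exactly the assignments that extend. So the simulated law does not depend on the exempt nodes. A node that is in a main component for $V$ remains so for any subset of $V$, so the simulated laws are consistent under marginalization. They are rational, computable and translation equivariant. They also satisfy every constraint whose variables all lie in $V$, because its node is isolated by the deletion.

Given a tiling, draw the shares uniformly subject to their prescribed sums. Then draw the edges uniformly subject to all constraints. Conditionally on the shares, the edges in $V$ have the law just described, which involves at most $2\cdot56^2$ shares. Together with the shares in $V$, these number fewer than $s$, so they are independent and uniform. Hence $V$ has exactly the simulated law.

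**Step 3 (Layout).** Number the variables attached to a site by $0,\dots,N-1$, and likewise its constraints. Pad with zero variables and empty constraints as needed. Let the point $Nv+(i,j)$, for $0\le i,j<N$, *carry*

- variable $j$ of the sites $v$ and $v+u_1$;
- all variables of constraint $i$ of the sites $v$ and $v-u_2$.

Each variable is carried along a horizontal segment. It is also carried along one vertical segment for each constraint that uses it, and each of these meets the horizontal segment. So the points carrying a given variable form a connected set.

A *colour* records the phase $(i,j)$ and the values of the at most $14$ carried variables, indexed relative to $v$. A $2\times2$ window carries at most $56$ variables. Define $\nu$ by choosing the phase uniformly and then using the simulated law. Properties 1 and 4 follow from Step 2.

If a tiling exists, Step 2 gives a random colouring. After a uniform shift in $\{0,\dots,N-1\}^2$, each of its windows has law $\nu$. Averaging translates over growing squares and taking a weak limit proves property 2.

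Conversely, translate an admissible colouring of the plane so that the origin has phase zero. Neighbours agree on common variables, so by connectedness every variable has a single value. Every constraint holds, so a tiling exists. Property 3 follows by compactness. ∎

### A.5 Proof of Theorem 4.5

We first treat $a=2$, $b=3$. We build $Q$ from $\nu$ and show that $P$ is removable exactly when the tiles tile the plane. Berger's theorem then gives undecidability.

**Step 1 (The table).** Assign distinct primes $\theta(c)$ to the colours, giving the largest to the colours of phase zero. Let $\pi=(\pi_0,\pi_1,\pi_2)$ denote the colours at $0,u_1,u_2$, and keep the name $\nu$ for their law. A *type* is a pair $(\sigma,\pi)$ with $\sigma\in\{0,1\}$ and $\nu(\pi)>0$. Put
$$Q_{xt}(\sigma,\pi)=\nu(\pi)\,\theta(\pi_t)^{x\oplus\sigma}/Z,\qquad Z=1+\mathbb E_\nu\theta(\pi_0).$$
The three colours have the same law, so these are probability distributions. For the same reason, the integrals of Definition 3.2 across contexts do not depend on $t$. Flipping $\sigma$ exchanges the contexts. Hence $Q$ is balanced.

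**Step 2 (A tiling makes the table removable).** Let $\hat\nu$ be a stationary extension of the window law. Let $(i,v)\in\mathbb Z\times\mathbb Z^2$ act on triples consisting of a bit, a colouring and a point of $\mathbb R^3$ by
$$(\sigma,c,\mathbf z)\mapsto(\sigma+i\bmod2,\ c(\cdot+v),\ \mathbf z-\Delta(i,v)).$$
This action preserves the product of counting measure, $\hat\nu$ and Lebesgue measure. Let $\mu$ have density $\theta(c(0))^\sigma\phi_3(\mathbf z)/Z$, where $\phi_3$ is the standard Gaussian density. The generated table has densities $\theta(c(u_t))^{x\oplus\sigma}\phi_3(\mathbf z-\Delta v_{xt})/Z$, so it has the same standard measure as $P$. By Step 1 of Appendix A.2 and Theorem 4.2, $P$ is removable.

**Step 3 (Almost all large regions have types).** Suppose that $P$ is removable, and take normalized fields $w_k$ as in (2). The *contrast* of a positive window $p$ is
$$d_t=\log\frac{p_{1t}\,p_{00}}{p_{0t}\,p_{10}},\qquad t=1,2.$$
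Main effects cancel in the contrast. Under $P$ it equals $(-1)^\sigma\log(\theta(\pi_t)/\theta(\pi_0))$. The three colours have distinct phases and $u_1\ne-u_1$ in $\mathbb Z_N^2$. So, by unique factorization, the contrast determines the type.

Choose $\varepsilon>0$ so that the sup-norm $\varepsilon$-balls around these finitely many contrasts are disjoint. Require also that every signed sum of four of their coordinates is zero or exceeds $4\varepsilon$ in modulus. A window *has a type* if it is positive and its contrast lies in the corresponding open ball.

These conditions define disjoint open subsets of the simplex that carry all of $S_P$. By (2) and the portmanteau theorem, for each type and each $e$,
$$\sum_{v\,:\ \text{the window at }v\text{ has type }(\sigma,\pi)}w_k(v+v_e)\ \longrightarrow\ Q_e(\sigma,\pi).\tag{8}$$
In particular, the positions of untyped windows have $w_k$-mass tending to zero.

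For any $B\subseteq\mathbb Z^3$, any $e,\tilde e$ and any $R>0$,
$$w_k(B+v_e-v_{\tilde e})\le R\,w_k(B)+w_k[(p_e-Rp_{\tilde e})_+].$$
The last term tends to $\int(p_e-Rp_{\tilde e})_+$. This vanishes as $R\to\infty$, because the $P_e$ are mutually absolutely continuous. The vectors $v_e-v_{\tilde e}$ generate the lattice, so
$$w_k(B_k)\to0\quad\Longrightarrow\quad w_k(B_k+v)\to0\ \text{ for every fixed }v.\tag{9}$$
Hence, outside a set of positions of vanishing mass, all windows within any fixed distance have types.

**Step 4 (Types produce a tiling).** Fix $i$ and consider the windows at $(i,v)$, for $v\in\mathbb Z^2$. Their contrasts are $d_t(v)=D(v+u_t)-D(v)$, where $D(v)=\log\big(w_k(i+1,v)/w_k(i,v)\big)$. Suppose that the windows at $v$, $v+u_1$ and $v+u_2$ have types $(\sigma,\pi)$, $(\sigma',\pi')$ and $(\sigma'',\pi'')$. The identity
$$d_1(v)-d_2(v)+d_2(v+u_1)-d_1(v+u_2)=0$$
holds exactly for the contrasts of these types, by the choice of $\varepsilon$. By unique factorization, in the free abelian group on the colours,
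$$(-1)^\sigma([\pi_1]-[\pi_2])+(-1)^{\sigma'}([\pi'_2]-[\pi'_0])+(-1)^{\sigma''}([\pi''_0]-[\pi''_1])=0.$$
Taking phases gives $(-1)^\sigma(u_1-u_2)+(-1)^{\sigma'}u_2-(-1)^{\sigma''}u_1=0$ in $\mathbb Z_N^2$. So the three signs agree. The two colours in each difference are distinct, which leaves two ways to cancel:

- (I) $\pi'_0=\pi_1$, $\pi''_0=\pi_2$ and $\pi'_2=\pi''_1$;
- (II) $\pi''_1=\pi_1$, $\pi'_2=\pi_2$ and $\pi''_0=\pi'_0$.

Let $\varphi(v)$ be the phase of $\pi_0$ at $v$. Put $\chi(v)=1$ in case (I) and $\chi(v)=0$ in case (II). Then $\varphi(v+u_d)-\varphi(v)=\chi(v)u_d$ for $d=1,2$. Comparing the two paths around a unit square gives $\chi(v)=\chi(v+u_1)=\chi(v+u_2)$ whenever all three are defined.

Suppose that no tiling exists, and take $m$ from Theorem 4.6. If all windows on $v+\{0,\dots,m+1\}^2$ have types, then $\chi$ is constant on $v+\{0,\dots,m-1\}^2$. It cannot equal $1$, since $\pi_0$ would then be an admissible colouring of that square. Therefore $\varphi(v+u_1)=\varphi(v)$.

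Let $H_k\subseteq\mathbb Z^3$ be the set of positions of typed windows with $\varphi=0$. By the last paragraph and (9), $w_k(H_k)-w_k(H_k+v_{01})\to0$. By (8), $Q_{00}$ and $Q_{01}$ give the same probability to the event that $\pi_0$ has phase zero. This means that
$$\mathbb E_\nu\big[\theta(\pi_0)-\theta(\pi_1)\ \big|\ \pi_0\text{ has phase }0\big]=0,$$
which contradicts the choice of primes. So a tiling exists.

**Step 5 (Other table sizes).** If $\max(a,b)\ge3$, we may assume $b\ge3$ by symmetry. In $Q$, let each additional context or treatment copy index $0$. Step 2 applies with $\mathbb R^r$ in place of $\mathbb R^3$, and with the new generators acting trivially on $(\sigma,c)$. Conversely, the $2\times3$ subtable of a removable table is removable, and Steps 3 and 4 apply to it.

If $a=b=2$ and $\Delta=0$, let $\pi$ be the full $2\times2$ pattern and put $Q_{xt}(\pi)\propto\nu(\pi)\theta(\pi_{xt})$. This table is balanced by property 1 of Theorem 4.6. Given a tiling, apply the shift action to the law proportional to $\theta(c(0))\hat\nu(dc)$. As in Step 2, $P$ is removable.

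Conversely, suppose that $P$ is removable, and define types by all log ratios within a window. Step 3 gives arbitrarily large squares of typed windows. Adjacent windows share two sites, and the ratio of two distinct primes determines both colours. For small $\varepsilon$, adjacent types therefore agree on their overlap. This gives admissible colourings of arbitrarily large squares, and hence a tiling. ∎
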